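# How Often Must Holographic Features Be Re-extracted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic features, the derivatives of a network's output with respect to its weights, were proposed as a way to absorb new data by refitting a linear model. We determine how much retraining this can save. Our setting is online regression with i.i.d. inputs and Gaussian noise, where the target lies in a small neighborhood of a generic, non-affine ReLU network of any depth. A learner predicts with a linear model over $N$ arbitrary features, which it may replace $R$ times in $T$ rounds. Let $d$ be the input dimension and $D$ the dimension spanned by the features of all the weights. For fixed $R$, up to constants depending on the network and input distribution, the minimax regret is $T^{1/(R+1)}$ when $N<D$, and
$$\log T+N^{-3/d}\,T^{1/(3(3/2)^R-2)}$$
when $N\ge D$. Ridge regression on the features of all the weights attains the best exponent available to any bounded number of features. Logarithmic regret then takes $(1+o(1))\log_{3/2}\log T$ extractions. With fewer than $D$ features, as with a single cut of a deep network of full functional dimension, it takes $\Theta(\log T)$.

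## 1 INTRODUCTION

Zinkevich, Davies and Schuurmans [16] showed that a ReLU network can be written as a linear model over the derivatives of its output with respect to the weights in any ordered cut. Their motivation was online learning. When data keeps arriving, one would like to train the network rarely, extract these "holographic" features, and solve only convex problems in between. Gradient features have since been used for transfer learning [10], and periodic updates of them during gradient training have been studied in [6].

The guarantees in [16] concern the data on which the network was trained. However, features extracted from a finite sample inherit its errors, and eventually they limit what can be learned from later data. How often must they be replaced? Is one cut as good as the whole network? Could a better choice of features last much longer?

Two lines of work bear on these questions. In online learning with limited switching, every change of the predictor is charged. For i.i.d. strongly convex losses, $O(\log T)$ switches give polylogarithmic regret [12], while doubly logarithmic budgets arise in bandit problems [4, 11, 5]. We borrow the time grids and the pigeonhole argument of that literature. Its lower bounds do not apply here, because our learner changes its coefficients for free.

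In approximation theory, fixed features are known to approximate neurons poorly [2, 15, 9]. The sharp result for ReLU units is due to Siegel and Xu [13]: the best $N$-dimensional space has worst-case squared error of order $N^{-3/d}$. The exponent $3/d$ below is theirs. However, our features may depend on data from the target, and the learner may replace them whenever they turn out to be poor. We therefore need to bound the *volume* of the set of targets that one feature space can serve, at every scale.

In this paper, we answer all three questions for well-specified least squares regression near a generic non-affine ReLU network. We find the minimax regret, up to constant factors for each fixed number of extractions, as a function of the horizon and the number of features. The lower bounds allow arbitrary features, unlimited computation, and extraction times chosen from the data. The upper bound for holographic features is an online form of one-step estimation [14, Section 5.7]. The regret changes abruptly when the number of features reaches the network's functional dimension [7], and a single cut can fall on the wrong side of this threshold even though it reproduces the network exactly.

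## 2 STALE FEATURES

We begin with an informal example. Suppose the target is $\mathrm{relu}(x-b)$, and $t$ examples have located $b$ to within $\delta\approx t^{-1/2}$. The activation $\mathrm{relu}(x-\hat b)$ is wrong by $\delta$ everywhere to the right of the kink, so its squared error is about $\delta^2$. The derivative with respect to $\hat b$ is a step function. Adding it as a feature repairs the error except between $b$ and $\hat b$, which leaves squared error about $\delta^3$.

Keeping the features until time $t'$ therefore costs about $t'/t$ in the first case and $t'/t^{3/2}$ in the second. At constant cost, the activation lasts until time $2t$, while the derivative lasts until time $t^{3/2}$. We will show that no bounded collection of features improves the exponent $3/2$.

## 3 FORMALISM

### 3.1 FEEDFORWARD NETWORKS

Let $X=[-1,1]^d$, and let $\rho$ be a distribution on $X$ whose density is bounded above and below by positive constants. We write $\|\cdot\|$ and $\mathrm{dist}$ for norm and distance in $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm.

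A **network** is a directed acyclic graph with edge set $E$. Its inputs are the $d$ coordinates and a bias vertex. It has a set $H$ of hidden ReLU units and one linear output. We assume that every non-input vertex has a bias edge, and that a vertex with an edge from one coordinate has edges from all of them. Skip connections are allowed. Weights $\theta\in\mathbf R^E$ define a model $M_\theta:X\to\mathbf R$.

Following [16], the **feature generated by edge $e$** is the right derivative $f^\theta_e=\partial^+M_\theta/\partial\theta_e$. Let $\mathcal L(\theta)\subset L^2(\rho)$ be the span of all these features, and let $D(\theta)$ be its dimension. Note that $M_\theta\in\mathcal L(\theta)$, since $M_\theta$ is the sum of $\theta_ef_e^\theta$ over the edges into the output.

The **pattern** of $(\theta,x)$ is the vector $\pi\in\{0,1\}^H$ indicating the units with positive preactivation. For any $\pi\in\{0,1\}^H$, replace the activation at each unit $u$ by multiplication by $\pi_u$. Denote the resulting preactivations by $z_v^\pi(\theta,x)$ and the output by $M^\pi_\theta(x)$. These are polynomial in $\theta$ and affine in $x$. We call the $z_v^\pi$ **switching functions**. By induction along the graph, their signs determine the pattern of $(\theta,x)$.

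**Definition 1** *A weight vector $w$ is **regular** if, for all $\theta$ in some neighborhood of $w$:*

1. *for each $\pi$, no $z_v^\pi(\theta,\cdot)$ is identically zero, and no two of them, for distinct units $v$, vanish on a common hyperplane; and*
2. *$D(\theta)=D(w)$, and the same patterns have positive probability under $\theta$ as under $w$.*

**Lemma 2** *In every network, the regular weights form an open set of full measure.*

All proofs are in the appendices. From now on we fix a regular $w$ such that $M_w$ is not affine on $X$, and we put $D=D(w)$. Since $\mathcal L(w)$ contains $M_w$ and the constants, $D\ge2$.

We also fix a closed ball $W$ around $w$ on which the conditions of Definition 1 hold, and an open ball $U\subset W$ around $w$ that is small enough for Lemma 5 below. The positive constants $c$ and $C$ may change from line to line. They depend only on the graph, $\rho$, $w$ and these balls.

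### 3.2 ONLINE LEARNING PROBLEM

An unknown $\theta\in U$ generates examples $(x_i,y_i)$, where $x_i\sim\rho$ and $y_i=M_\theta(x_i)+\varepsilon_i$. The noise is standard normal, and all $x_i$ and $\varepsilon_i$ are independent.

**Definition 3** *An **$(N,R)$-learner** outputs, after each of the examples $t=1,\dots,T$, a subspace $F_t\subset L^2(\rho)$ of dimension at most $N$ and a model $g_t\in F_t$. Both are measurable functions of the first $t$ examples and an independent random seed. An **extraction** is a time $t\ge2$ with $F_t\ne F_{t-1}$, and there may be at most $R$ of them. The **regret** is*
$$\sum_{t=1}^T\mathbf E\,\|g_t-M_\theta\|^2 .$$
*The **minimax regret** $\mathrm{Reg}(T,N,R)$ is the infimum over $(N,R)$-learners of the supremum of the regret over $\theta\in U$.*

Each summand is the expected excess squared loss of $g_t$ on the next example. The learner may know $T$, $\rho$, the graph and $U$, and its features need not come from a network.

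## 4 GENERATED FEATURES

We first extend the calculation of Section 2 to deep networks.

**Lemma 4** *For all $\theta,\theta'\in W$ and $e\in E$,*
$$\Big\|M_{\theta'}-M_\theta-\sum_{e'\in E}(\theta'_{e'}-\theta_{e'})f^\theta_{e'}\Big\|^2\le C|\theta'-\theta|^3,\qquad \|f^{\theta'}_e-f^\theta_e\|^2\le C|\theta'-\theta|.$$
*In particular, $\theta\mapsto M_\theta$ is continuously differentiable as a map into $L^2(\rho)$.*

Different weights can compute the same model. To remove this redundancy, fix a set $E_0$ of $D$ edges whose features form a basis of $\mathcal L(w)$. A **slice** is a closed cube centered at $w$ in which only the weights in $E_0$ vary.

**Lemma 5** *There is a slice $\Theta\subset W$ with the following properties.*

1. *If $U$ is small enough, every $M_\theta$ with $\theta\in U$ is computed by a point of $\Theta$.*
2. *If $\theta\in\Theta$ generates the data and $\hat\theta_t$ minimizes the squared loss on the first $t$ examples over $\Theta$, then $\mathbf E|\hat\theta_t-\theta|^6\le Ct^{-3}$.*

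Our learners and lower bounds use the same time grids. For $b\in\{1,3/2\}$, let $s_0=0$ and $s_{j+1}=1+bs_j$, and define
$$A=T^{1/s_{R+1}},\qquad \tau_j=A^{s_j}\quad(0\le j\le R+1). \tag{1}$$
Thus $\tau_0=1$, $\tau_{R+1}=T$ and $\tau_{j+1}=A\tau_j^b$. For $b=1$ we have $s_{R+1}=R+1$. For $b=3/2$, $s_{R+1}$ equals
$$p_R=3(3/2)^R-2.$$
**Epoch $j$**, for $0\le j\le R$, consists of the integers in $[\tau_j,\tau_{j+1})$, with $T$ added to the last epoch. Empty epochs are skipped.

**Definition 6** *The **holographic learner** uses the grid with $b=3/2$. At the first time $t$ of each epoch, it computes $\hat\theta_t$ and extracts the features of all edges. Throughout the epoch, it predicts by ridge regression on these features, using the examples received since the extraction. The ridge penalty is a fixed upper bound on $\sum_e f^\theta_e(x)^2$ over $W\times X$.*

**Theorem 7** *For all $T\ge2$ and $R\ge0$, the holographic learner is a $(D,R)$-learner whose regret, for every $\theta\in U$, is at most*
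$$C\big(\log T+(R+1)T^{1/p_R}\big).$$

## 5 ARBITRARY FEATURES

We now ask what other features could achieve. A space of dimension less than $D$ misses a direction in which the network can move, so it approximates only a thin layer of targets.

**Lemma 8** *There is a slice $P_1\subset U$ with the following property. If $\dim F<D$ and $\epsilon>0$, then the set $\{\theta\in P_1:\mathrm{dist}(M_\theta,F)\le\epsilon\}$ occupies at most a fraction $C\epsilon/\sigma$ of any axis-parallel subcube of side $\sigma$.*

A larger space can contain all these directions, but it must still follow the kinks. The next lemma is the main geometric step. It says that each feature accounts for a volume of only $O(\eta^d)$ of kink positions at squared error of order $\eta^3$.

**Lemma 9** *There are a cube $P_2\subset\mathbf R^d$, an affine map $a\mapsto\theta(a)$ from $P_2$ into $U$, and $c_0>0$ such that, whenever $\dim F\le N$ and $0<\eta\le 1/(4d+8)$,*
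$$\mathrm{vol}\big\{a\in P_2:\mathrm{dist}^2(M_{\theta(a)},F)\le c_0\eta^3\big\}\le CN\eta^d .$$

The learner can use its data to decide where to place these small sets. However, it cannot aim them more precisely than $t^{-1/2}$.

**Lemma 10** *Let $P$ be $P_1$ or $P_2$, divided into congruent subcubes by cutting each side into $\lceil\sqrt t\,\rceil$ parts. Let a uniformly random $a\in P$ specify the target. Suppose that $\Omega\subseteq P$ is determined measurably by the first $t$ examples and an independent seed, and always occupies at most a fraction $\gamma$ of each subcube. Then $\Pr(a\in\Omega)\le C\sqrt\gamma$.*

**Theorem 11** *Let $t,N\ge1$ and $q\in(0,1)$. Let $F$ be a space of dimension at most $N$, determined by the first $t$ examples and an independent seed.*

1. *If $N<D$ and $\theta$ is uniform on $P_1$, then with probability at least $1-q$,*
$$\mathrm{dist}^2(M_\theta,F)\ge c\,q^4\,t^{-1}.$$
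2. *For any $N$, if $\theta=\theta(a)$ with $a$ uniform on $P_2$, then with probability at least $1-q$,*
$$\mathrm{dist}^2(M_\theta,F)\ge c\,q^{6/d}N^{-3/d}\,t^{-3/2}.$$

These bounds hold with probability as close to one as we wish. This is what lets us handle learners that spend an extraction only after being unlucky.

The dependence on $N$ in the second bound can be attained, using features that are piecewise affine on a partition refined near the estimated kinks.

**Lemma 12** *There is a constant $C_1$ such that, for every $\hat\theta\in W$, $\delta\in(0,1]$ and integer $K\ge1$, some space $F$ of dimension at most $C_1K^d$ satisfies*
$$\mathrm{dist}^2(M_\theta,F)\le C\,\frac{\delta^3}{K^3}\Big(1+\frac{|\theta-\hat\theta|}{\delta}\Big)^6\qquad\text{for all }\theta\in W.$$

## 6 MINIMAX REGRET

We can now state the main result.

**Theorem 13** *Let $w$ be regular, with $M_w$ not affine on $X$, and let $U$ be a sufficiently small ball around $w$. Define*
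$$B=\begin{cases}T^{1/(R+1)}&\text{if }N<D,\\[2pt] N^{-3/d}\,T^{1/p_R}&\text{if }N\ge D.\end{cases}$$
*Then, for the problem of Section 3.2 and all $T\ge2$, $N\ge1$ and $R\ge0$,*
$$c\big(\log T+(R+1)^{-6}B\big)\le \mathrm{Reg}(T,N,R)\le C\big(\log T+(R+1)B\big).$$

The lower bound also holds for every class of targets containing $U$. For fixed $N$, the first few rates are as follows.

| Extractions | $R=0$ | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|---|
| $N<D$ | $T$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ |
| $N\ge D$ | $T$ | $T^{2/5}$ | $T^{4/19}$ | $T^{8/65}$ |

The first row is attained by freezing the network between retrainings. Thus, refitting as many as $D-1$ coefficients gains only a constant factor over refitting none. The second row is attained by the holographic learner, and improving its exponents requires a number of features that grows as a power of $T$.

With unlimited extractions the minimax regret is of order $\log T$. We can determine how many extractions are needed to match it.

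**Corollary 14** *Fix $N$ and a sufficiently large constant $C_0$, and let $R^*$ be the least $R$ with $\mathrm{Reg}(T,N,R)\le C_0\log T$. As $T\to\infty$,*
$$R^*=\Theta(\log T)\quad\text{if }N<D,\qquad R^*=\log_{3/2}\frac{\log T}{\log\log T}+O(1)\quad\text{if }N\ge D.$$

### 6.1 APPLICATION TO ORDERED CUTS

An **ordered cut** divides the vertices into a bottom part, containing the inputs and the bias, and a top part, containing the output, with no edge from top to bottom. Its features are those generated by the edges from bottom to top. It is suggested in [16] that one cut may be preferable to all the features, because it reproduces the network with less redundancy.

For an ordinary network with one hidden layer and nonzero output weights, the input cut loses nothing. By homogeneity, each hidden activation is a combination of the features of that unit's incoming edges, so this cut spans $\mathcal L(\theta)$. Deeper networks behave differently.

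**Corollary 15** *Consider a fully connected layered network with at least two hidden layers, in which $d$ and all hidden widths are at least two. Suppose that $w$ has full functional dimension, $D=|E|-|H|$. Then every ordered cut has fewer than $D$ edges. Hence a learner that uses the features of one cut at a time, with any choice of cuts and weights, has worst-case regret at least $c(R+1)^{-6}T^{1/(R+1)}$, and it needs $\Omega(\log T)$ extractions for $O(\log T)$ regret.*

The hypothesis can be met in every such architecture. Grillo and Montúfar [8] prove that, when all input and hidden widths are at least two, the Jacobian of the outputs on a suitable finite input set attains rank $|E|-|H|$. Rescaling the first layer brings these inputs into $X$.

## 7 OTHER LEARNERS AND LOSSES

Kernel methods can use infinitely many features. However, their predictions lie in the span of the kernel sections at the data, a standard route from dimension bounds to kernel bounds (cf. [9]).

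**Corollary 16** *Suppose that a learner chooses kernels $k_t$ from the data, with sections in $L^2(\rho)$, and changes its kernel at most $R$ times. If $g_t\in\mathrm{span}\{k_t(x_i,\cdot):i\le t\}$ for all $t$, then its worst-case regret on $U$ is at least $c(R+1)^{-6}\,T^{1/p_R-3/d}$.*

Thus, learned kernels improve the exponent of the holographic learner by at most $3/d$. The lower bounds also extend to the other two exponential families considered in [16].

**Corollary 17** *Let the labels be Bernoulli or Poisson with natural parameter $M_\theta(x)$, and measure regret by the expected excess negative log likelihood. The lower bound of Theorem 13 holds for learners whose models are uniformly bounded, with $c$ depending also on that bound.*

## 8 CONCLUSION

We have found the limits of replacing network retraining by linear refitting, for well-specified regression near a generic non-affine ReLU network. The features generated by all the weights reduce the number of extractions needed for logarithmic regret from logarithmic to doubly logarithmic. Fewer than $D$ features cannot achieve this reduction, and no larger bounded collection saves more than a constant number of further extractions.

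Our upper bounds are local, and we have not controlled how the constants grow with the size of the network. The two sides of Theorem 13 also differ by a polynomial factor in $R$. Non-regular weights and misspecified targets remain open.

## A REGULAR NETWORKS

**Proof of Lemma 2.** The function $z^\pi_v$ is the bias of $v$ plus terms that do not involve this bias. Fix all the other weights. At most one value of the bias makes $z_v^\pi$ identically zero. If $u$ precedes $v$ in a topological order, then $z_u^\pi$ does not involve the bias of $v$. If its zero set is a hyperplane, at most one value of that bias makes $z_v^\pi$ vanish there. By Fubini's theorem, condition 1 fails only on a null set.

Where condition 1 holds, almost every $x$ is a zero of no switching function. Hence $\pi$ has positive probability exactly when the inequalities $(2\pi_v-1)z_v^\pi(\theta,x)>0$, $v\in H$, define a nonempty open subset of the interior of $X$. On that subset $f^\theta_e=\partial M_\theta^\pi/\partial\theta_e$. An affine function that vanishes on an open set is zero. Therefore $D(\theta)$ is the Jacobian rank of the polynomial map
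$$\Phi:\theta\mapsto(M^\pi_\theta)_{\pi\in\Pi},$$
where $\Pi$ is the set of patterns of positive probability.

Condition 1, the set $\Pi$ and this rank partition $\mathbf R^E$ into finitely many semialgebraic sets. The boundary of a semialgebraic set is null. So almost every point is interior to a part on which condition 1 holds, and is regular. Openness follows from the definition. ∎

By compactness, the coefficient vectors of the switching functions are bounded away from zero on $W$. Each such function therefore either has gradient bounded away from zero, or is itself bounded away from zero on $X$. Thus, for all $\theta\in W$ and $\epsilon>0$,
$$\rho\{x:|z_v^\pi(\theta,x)|\le\epsilon\text{ for some }v,\pi\}\le C\epsilon. \tag{2}$$
Also, the model and the switching functions are Lipschitz in $\theta\in W$, uniformly in $x\in X$, and the generated features are uniformly bounded.

**Proof of Lemma 4.** Let $\delta=|\theta'-\theta|$. By (2), for $x$ outside a set of measure $C\delta$, no switching function vanishes on the segment from $\theta$ to $\theta'$. For such $x$ the model is a single polynomial near the segment. The linearization error is then $O(\delta^2)$, and the features change by $O(\delta)$. On the exceptional set, these quantities are $O(\delta)$ and $O(1)$. Squaring and integrating gives both bounds. ∎

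**Proof of Lemma 5.** Part 1 holds for any slice $\Theta\subset W$. The map $\Phi$ has constant rank $D$ near $w$, and its restriction to $\Theta$ has rank $D$ at $w$. By the constant rank theorem, every $\theta$ close enough to $w$ is joined to $\Theta$ by a smooth path in $W$ along which $\Phi$ is constant. Along this path $\sum_e\dot\theta_ef_e^\theta=0$ almost everywhere. By Lemma 4, $M_\theta$ is constant along it.

For part 2, let $f=(f^w_e)_{e\in E_0}$. Let $X_0$ be the set on which all switching functions at $w$ have absolute value at least $\epsilon$. By (2), we can fix $\epsilon,\lambda>0$ with
$$\mathbf E[1_{X_0}ff^\top]\succeq5\lambda^2I.$$
Choose $\Theta$ so small that, for $x\in X_0$, the pattern is constant on $\Theta$ and the gradient of the model along $\Theta$ is within $\lambda$ of $f(x)$.

By Hoeffding's inequality applied to each entry, the empirical version of this matrix is at least $4\lambda^2I$, except with probability $Ce^{-ct}$. Condition on inputs for which this holds. The triangle inequality gives, for all $\theta'\in\Theta$,
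$$\sum_{i\le t}(M_{\theta'}-M_\theta)(x_i)^2\ge t\lambda^2|\theta'-\theta|^2.$$
Define $Z(\theta')=\sum_{i\le t}\varepsilon_i(M_{\theta'}-M_\theta)(x_i)$. Comparing the losses of $\hat\theta_t$ and $\theta$ yields
$$t\lambda^2|\hat\theta_t-\theta|^2\le2Z(\hat\theta_t).$$

The process $Z$ is centered Gaussian, and $Z(\theta')-Z(\theta'')$ has standard deviation at most $C\sqrt t\,|\theta'-\theta''|$. By Sudakov–Fernique comparison with a linear process, its supremum over $|\theta'-\theta|\le r$ has mean at most $Cr\sqrt t$. The event $r/2<|\hat\theta_t-\theta|\le r$ forces this supremum to exceed $t\lambda^2r^2/8$. By Gaussian concentration, that has probability at most $Ce^{-ctr^2}$. Summing over $r=2^k/\sqrt t$, and using the boundedness of $\Theta$ on the exceptional inputs, gives
$$\mathbf E|\hat\theta_t-\theta|^6\le t^{-3}\Big(1+C\sum_{k\ge1}2^{6k}e^{-c4^k}\Big)+Ce^{-ct}\le Ct^{-3}.\qquad∎$$

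## B UPPER BOUNDS

By Lemma 5, we may assume throughout this appendix that the target has weights $\theta\in\Theta$. We use a standard consequence of the recursive least squares identity (cf. [1]).

**Lemma 18** *Let $\phi:X\to\mathbf R^k$ satisfy $|\phi|^2\le\lambda$. Let $h_i$ be the ridge regression model, with penalty $\lambda|u|^2$, fitted to the first $i$ of a sequence of fresh examples. For every $u\in\mathbf R^k$,*
$$\sum_{i=0}^{n-1}\mathbf E\|h_i-M_\theta\|^2\le2\big(n\|u\cdot\phi-M_\theta\|^2+\lambda|u|^2+k\log(1+n)\big).$$

**Proof.** Let $G_i=\lambda I+\sum_{l\le i}\phi(x_l)\phi(x_l)^\top$ and $\gamma_i=\phi(x_i)^\top G_i^{-1}\phi(x_i)$. Then $\gamma_i\le1/2$ and $1-\gamma_i=\det G_{i-1}/\det G_i$. Hence $\sum_{i\le n}\gamma_i\le k\log(1+n)$.

Completing the square shows that example $i$ raises the optimal ridge objective by $(1-\gamma_i)(y_i-h_{i-1}(x_i))^2$. Sum these increments, compare with the objective at $u$, and take expectations:
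$$\sum_{i=1}^n\mathbf E\Big[(1-\gamma_i)\big(1+(h_{i-1}-M_\theta)(x_i)^2\big)\Big]\le n+n\|u\cdot\phi-M_\theta\|^2+\lambda|u|^2.$$
Subtract $n$ and apply the two bounds on the $\gamma_i$. ∎

**Proof of Theorem 7.** The feature spaces have dimension $D$, because $\Theta\subset W$. Epoch $j$ starts at a time $t\ge\tau_j$ and has at most $\tau_{j+1}$ steps. Condition on $\hat\theta=\hat\theta_t$. The function
$$M_{\hat\theta}+\sum_e(\theta_e-\hat\theta_e)f_e^{\hat\theta}$$
is a linear model over the extracted features, with bounded coefficients. By Lemmas 4 and 5, its expected squared error is at most $C\tau_j^{-3/2}$. Lemma 18 bounds the regret of the epoch by
$$C\big(\tau_{j+1}\tau_j^{-3/2}+1+\log\tau_{j+1}\big)\le C(A+\log\tau_{j+1}).$$
Since $s_j\le\frac23s_{j+1}$, the logarithms sum to at most $3\log T$. ∎

**Proof of Lemma 12.** Divide $X$ into $K^d$ congruent cubes. For each nonconstant switching function $z(\hat\theta,\cdot)$, also cut along its level sets at
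$$0,\qquad\pm\delta k/K,\qquad\pm\delta K/k\qquad(1\le k\le K).$$
These $O(K)$ hyperplanes form $O(K^d)$ open cells. Let $F$ consist of the functions that are affine on each cell.

Put $r=1+C_2|\theta-\hat\theta|/\delta$. For a large enough constant $C_2\ge1$, each difference $z(\theta,\cdot)-z(\hat\theta,\cdot)$ is at most $\delta r$ in absolute value on $X$, and oscillates by at most $\delta r/K$ on each cell.

Suppose first that $r>K/2$. The pattern at $\hat\theta$ is constant on each cell, so $F\supseteq\mathcal L(\hat\theta)$. Lemma 4 bounds the squared distance by $C\delta^3r^3\le 8C\delta^3r^6/K^3$.

Now suppose that $r\le K/2$. Every gap between consecutive levels that meets $[-\delta r,\delta r]$ has length at most $2\delta r^2/K$. Indeed, the inner gaps have length $\delta/K$. An outer gap $(\delta K/(k+1),\delta K/k)$ that meets the interval has $k+1>K/r$, and its length is at most $2\delta K/(k+1)^2$.

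If $z(\theta,\cdot)$ vanishes at a point of a cell, then $|z(\hat\theta,\cdot)|\le\delta r$ at that point. So $z(\hat\theta,\cdot)$ oscillates by at most $2\delta r^2/K$ on the cell, and
$$|z(\theta,\cdot)|\le\epsilon:=3\delta r^2/K\qquad\text{throughout the cell.}$$
By (2), the cells in which some switching function at $\theta$ vanishes have total measure at most $C\epsilon$. On every other cell, $M_\theta$ is affine.

In an exceptional cell, let $\pi$ be the pattern at $\theta$ of any one point. Each $z_v^\pi(\theta,\cdot)$ either keeps the sign prescribed by $\pi_v$ or is bounded by $\epsilon$ on the cell. In both cases
$$|\mathrm{relu}(z_v^\pi)-\pi_vz_v^\pi|\le\epsilon.$$
Since relu is Lipschitz, induction along the graph gives $|M_\theta-M_\theta^\pi|\le C\epsilon$ on the cell. The total squared error is thus at most $C\epsilon^3$. ∎

**Proof of the upper bound in Theorem 13.** If $N<D$, use the grid with $b=1$. Train at the start of each epoch, and use the trained network as both the only feature and the model. By Lemma 5, epoch $j$ costs at most $C\tau_{j+1}/\tau_j=CA$.

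If $D\le N<C_1$, Theorem 7 suffices, since $N^{-3/d}$ is then bounded below.

Otherwise, let $K=\lfloor(N/C_1)^{1/d}\rfloor$ and use the grid with $b=3/2$. In an epoch starting at time $t'$, take the space $F$ of Lemma 12 with $\hat\theta=\hat\theta_{t'}$ and $\delta=(t')^{-1/2}$. At time $t$, output the orthogonal projection of $M_{\hat\theta_t}$ onto $F$. For $t$ in epoch $j$, Lemmas 5 and 12 give
$$\mathbf E\|g_t-M_\theta\|^2\le\mathbf E\,\mathrm{dist}^2(M_\theta,F)+\mathbf E\|M_{\hat\theta_t}-M_\theta\|^2\le CN^{-3/d}\tau_j^{-3/2}+C/t.$$
Summing over $t$ proves the bound. ∎

Unlike the holographic learner, this last learner solves a nonconvex problem at every step. Its role is to show that the lower bound is tight in $N$ for the class in Definition 3.

## C LOWER BOUNDS

**Proof of Lemma 8.** The features in $E_0$ form a basis of $\mathcal L(w)$. So there is $\kappa>0$ such that every unit vector $h\in\mathcal L(w)$ has $|\langle h,f_e^w\rangle|\ge2\kappa$ for some $e\in E_0$. By Lemma 4, choose $P_1\subset U$ so small that $\|f^\theta_e-f^w_e\|\le\kappa$ on $P_1$ for all $e\in E_0$.

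If $\dim F<D$, some unit vector $h\in\mathcal L(w)$ is orthogonal to $F$. Then $\mathrm{dist}(M_\theta,F)\ge|\langle h,M_\theta\rangle|$. For the corresponding edge $e$, the derivative of $\langle h,M_\theta\rangle$ in $\theta_e$ has constant sign and absolute value at least $\kappa$ on $P_1$. Each line in direction $e$ therefore meets the set in question in length at most $2\epsilon/\kappa$. Fubini's theorem completes the proof. ∎

**Proof of Lemma 9.** We isolate one kink, turn it into a thin ridge by finite differencing, and count how many ridges a subspace can approximate. The count combines the orthogonality argument of [2] with the Plancherel calculation behind the ridgelet transform [3].

*Step 1: a kink that can be moved freely.* Consider the arrangement formed by the zero hyperplanes of all nonconstant switching functions at $w$. The model $M_w$ is affine on each chamber, but not on $X$. So it fails to be locally affine at some interior point $x_0$ lying on exactly one of these hyperplanes.

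Let $\pi$ be the pattern of $(w,x_0)$. At least one unit has zero preactivation there. The switching function $z_v^\pi(w,\cdot)$ of any such unit vanishes on that hyperplane, so by Definition 1 there is exactly one such unit $v$. All other units keep their signs near $(w,x_0)$. In that neighborhood,
$$M_\theta(x)=M^\pi_\theta(x)+\kappa(\theta)\,\mathrm{relu}(z^\pi_v(\theta,x)),$$
where $\kappa(\theta)$ involves only weights on edges leaving hidden units. Since $M_w$ is not affine near $x_0$, we have $\kappa(w)\ne0$.

Let $\ell_u(x)$ be the affine function that unit $u$ receives directly from the coordinates and the bias. Then $z^\pi_v=\sum_u\mu_u\ell_u$, where the coefficients $\mu_u$ also involve only edges leaving hidden units. Since $z_v^\pi(w,\cdot)$ is nonconstant, some unit $u$ with edges from the coordinates has $\mu_u\ne0$. By varying only $\ell_u$, we can add any small affine function to $z_v^\pi$ while leaving $\kappa$ unchanged.

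Choose affine coordinates $(\xi,s)\in\mathbf R^{d-1}\times\mathbf R$ centered at $x_0$, with $s$ a positive multiple of $z_v^\pi(w,\cdot)$. Scale them so that the box $Q=[-1,1]^d$ in these coordinates lies in $X$ and in the neighborhood above. We obtain an affine family $\theta(a)\in U$, indexed by $a=(\alpha,\beta)$ in a small cube $P_2$ around zero, such that on $Q$,
$$M_{\theta(a)}(\xi,s)=(\text{an affine function})+\kappa'\,\mathrm{relu}(s-\alpha\cdot\xi-\beta). \tag{3}$$
Here $\kappa'\ne0$ is a constant. Shrink $P_2$ so that $|\alpha\cdot\xi+\beta|\le1/4$ on $Q$.

*Step 2: finite differences.* Let $m=d+2$, so that $m\eta\le1/4$. For $\xi\in[-1,1]^{d-1}$ and $|s|\le1/2$, define
$$(\Delta g)(\xi,s)=\sum_{k=0}^m(-1)^k\binom mk g(\xi,s-k\eta),$$
and set $\Delta g=0$ elsewhere. The operator $\Delta:L^2(\rho)\to L^2(\mathbf R^d)$ has norm at most $C$, uniformly in $\eta$. It annihilates functions that are affine on $Q$.

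Let $\psi(s)=\sum_k(-1)^k\binom mk\mathrm{relu}(s-k)$. This is a nonzero function supported on $[0,m]$. For every $a\in\mathbf R^d$, put
$$\psi_a(\xi,s)=1_{[-1,1]^{d-1}}(\xi)\;\eta^{-1/2}\,\psi\Big(\frac{s-\alpha\cdot\xi-\beta}{\eta}\Big).$$
Its squared norm $\nu>0$ in $L^2(\mathbf R^d)$ depends on neither $a$ nor $\eta$. For $a\in P_2$ its support lies in $|s|\le1/2$, so (3) gives
$$\Delta M_{\theta(a)}=\kappa'\eta^{3/2}\psi_a. \tag{4}$$

*Step 3: a Bessel inequality.* Since $\psi''$ is the $m$th difference of a point mass, the Fourier transform of $\psi$ satisfies
$$|\hat\psi(\omega)|=\frac{|1-e^{-i\omega}|^m}{\omega^2}\le\min\{|\omega|^d,\;2^m\omega^{-2}\}.$$
In particular, $|\hat\psi(\omega)|^2\le C|\omega|^{d-1}$.

Let $h$ be in the range of $\Delta$, and let $\hat h(\xi,\omega)$ be its Fourier transform in $s$. With inner products in $L^2(\mathbf R^d)$,
$$\langle h,\psi_a\rangle=\frac{\sqrt\eta}{2\pi}\int\overline{\hat\psi(\eta\omega)}\,e^{i\omega\beta}\int\hat h(\xi,\omega)\,e^{i\omega\alpha\cdot\xi}\,d\xi\,d\omega.$$
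Applying Plancherel's theorem in $\beta$ and then in $\alpha$ gives
$$\int_{\mathbf R^d}\langle h,\psi_a\rangle^2\,da=(2\pi)^{d-2}\iint\frac{\eta\,|\hat\psi(\eta\omega)|^2}{|\omega|^{d-1}}\,|\hat h(\xi,\omega)|^2\,d\xi\,d\omega\le C\eta^d\langle h,h\rangle. \tag{5}$$
When $d=1$, the variables $\xi$ and $\alpha$ are absent and the same formula holds.

*Step 4: counting.* Let $h_1,\dots,h_n$, with $n\le N$, be an orthonormal basis of $\Delta F$. Suppose that $\mathrm{dist}^2(M_{\theta(a)},F)\le c_0\eta^3$. By (4), the squared distance from $\psi_a$ to $\Delta F$ is at most $Cc_0$, which is at most $\nu/2$ if $c_0$ is small enough. Therefore
$$\sum_{i\le n}\langle h_i,\psi_a\rangle^2\ge\nu/2.$$
By (5), the integral of this sum over all $a$ is at most $CN\eta^d$. Markov's inequality gives the lemma. ∎

**Proof of Lemma 10.** Write $M_a$ for the target, and $\Pr_a$ for the law of the first $t$ examples and the seed. Let $a_0$ be the center of the subcube containing $a$. Then $\sup_x|M_a(x)-M_{a_0}(x)|^2\le C/t$, so
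$$\mathbf E_{a_0}\Big[\Big(\frac{d\Pr_a}{d\Pr_{a_0}}\Big)^2\Big]=\Big(\int e^{(M_a-M_{a_0})^2}d\rho\Big)^t\le C.$$
By Cauchy–Schwarz, $\Pr_a(a\in\Omega)\le C\Pr_{a_0}(a\in\Omega)^{1/2}$. By Fubini's theorem, the average of $\Pr_{a_0}(a\in\Omega)$ over $a$ in the subcube is at most $\gamma$. Apply Jensen's inequality, and then average over the subcubes. ∎

**Proof of Theorem 11.** For part 1, let $\Omega$ be the set in Lemma 8. Lemma 10 bounds its probability by $C(\epsilon\sqrt t)^{1/2}$. This is at most $q$ when $\epsilon=cq^2t^{-1/2}$ and $c$ is small enough.

For part 2, let $\Omega$ be the set in Lemma 9. Each subcube has volume at least $ct^{-d/2}$, so Lemma 10 bounds the probability by $C(N\eta^dt^{d/2})^{1/2}$. Take $\eta=cq^{2/d}N^{-1/d}t^{-1/2}$. For small enough $c$, this choice is admissible in Lemma 9 and makes the probability at most $q$. ∎

**Proof of the lower bound in Theorem 13.** The worst-case regret is at least the average regret under either prior in Theorem 11, so we may prove the two terms separately.

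Since $D\ge2$, part 1 of Theorem 11 applies to $F=\mathrm{span}(g_t)$ with $q=1/2$. It gives $\mathbf E\|g_t-M_\theta\|^2\ge c/t$. Hence every learner has worst-case regret at least $c\log T$.

For the other term, set $q=1/(2R+2)$. If $N<D$, use the first prior, with $b=1$ and $\zeta=cq^4$. Otherwise use the second, with $b=3/2$ and $\zeta=cq^{6/d}N^{-3/d}$. Take the grid (1). It suffices to prove a lower bound of $c\zeta A$. If $A<4$, this follows from the logarithmic bound, so assume $A\ge4$.

For $0\le j\le R$, let block $j$ consist of the integers in $(\tau_j,\tau_{j+1}]$. It has at least $\tau_{j+1}-\tau_j-1\ge\tau_{j+1}/2$ elements. Call the block **stale** if
$$\mathrm{dist}^2(M_\theta,F_{\lfloor\tau_j\rfloor})\ge\zeta\tau_j^{-b}.$$
By Theorem 11, each block is stale with probability at least $1-q$. So all $R+1$ blocks are stale with probability at least $1/2$.

On every run, some block $j$ contains no extraction, and all models output during it lie in $F_{\lfloor\tau_j\rfloor}$. If that block is stale, their total squared error is at least
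$$\tfrac12\tau_{j+1}\,\zeta\tau_j^{-b}=\tfrac12\zeta A.$$
The expected regret is therefore at least $\zeta A/4$. ∎

## D PROOFS OF THE COROLLARIES

**Proof of Corollary 14.** First let $N\ge D$. Take the least $R$ with $p_R\ge2\log T/\log\log T$. Then $R=O(\log\log T)$ and $T^{1/p_R}\le\sqrt{\log T}$. By Theorem 13, the regret is at most $C_0\log T$ for large $T$, so $R^*\le R$.

Conversely, since $R^*=O(\log\log T)$ and $N$ is fixed, the lower bound in Theorem 13 forces $T^{1/p_{R^*}}\le(\log T)^2$ for large $T$. Thus $p_{R^*}\ge\log T/(2\log\log T)$. Taking logarithms gives the stated formula.

Now let $N<D$. By Theorem 13, $R=\lceil\log T\rceil$ suffices. For the converse, repeat the block argument with $b=1$, $q=1/4$, and $J=2R+2$ blocks of ratio $A=T^{1/J}$. If $A<4$, then already $J>\log T/\log4$. Otherwise, the expected number of stale blocks without an extraction is at least $3J/4-R\ge J/4$. The regret is then at least
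$$cJA=c\,\frac{A}{\log A}\,\log T.$$
If this is $O(\log T)$, then $A$ is bounded, and again $J=\Omega(\log T)$. ∎

**Proof of Corollary 15.** Assign to each hidden unit in the top its outgoing edges, and to each hidden unit in the bottom its incoming edges. These sets are nonempty and pairwise disjoint, and none meets the cut. A unit in the first hidden layer receives at least two edges in either case. So the cut has at most $|E|-|H|-1=D-1$ edges. The learner is therefore a $(D-1,R)$-learner, and Theorem 13 and Corollary 14 apply. ∎

**Proof of Corollary 16.** Run the block argument with the second prior and $N=T$. At time $t=\lfloor\tau_j\rfloor$, replace $F_t$ by
$$\mathrm{span}\{k_t(x_i,\cdot):i\le T\}.$$
The inputs after time $t$ are independent of the target and of the first $t$ examples, so they may be included in the seed in Theorem 11. If the kernel does not change during the block, this space contains every model output in it. The rest of the argument is unchanged. ∎

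**Proof of Corollary 17.** Let $\Lambda$ be the log partition function of the family. On bounded intervals, $\Lambda''$ is bounded above and below by positive constants. For natural parameters $u$ and $u_0$ in such an interval, the likelihood ratio of $u$ to $u_0$ has second moment, under $u_0$, equal to
$$\exp\big(\Lambda(2u-u_0)-2\Lambda(u)+\Lambda(u_0)\big)\le\exp\big(C(u-u_0)^2\big).$$
Hence Lemma 10 and Theorem 11 still hold. The excess loss of a bounded model $g$ is
$$\int\big(\Lambda(g)-\Lambda(M_\theta)-\Lambda'(M_\theta)(g-M_\theta)\big)\,d\rho\ \ge\ c\|g-M_\theta\|^2,$$
so the lower bound proved in Appendix C applies. ∎
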